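\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sS}{\mathscr{S}}

\title{On Physical Realizability of Polynomial Quantum Stochastic Differential Equations with a Degree-Independent Number of Additional Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
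\maketitle

\begin{abstract}
A nonlinear quantum stochastic differential equation (QSDE) is known to be physically realizable exactly when its drift is self-adjoint, its noise coefficient is commutator-conservative, and the two satisfy a compatibility condition. For polynomial QSDEs with $m$ modes, we prove that the last condition can be dropped once $(2m-1)2^{2m-1}$ vacuum channels are added, whatever the degree. For one mode this is two channels. The added coupling operators are polynomials of the least possible degree. For almost every drift of sufficiently large degree $d$, no smaller number works with couplings of degree at most $(d+3)/2$. If non-polynomial couplings on the Schwartz space are admitted, one channel is enough.
\end{abstract}

\section{Introduction}
In coherent quantum feedback, the controller is itself an open quantum system \cite{JNP,NJP}. A design method usually delivers it as a quantum stochastic differential equation (QSDE), and one must then find a Hamiltonian and coupling operators that produce this equation. When they exist, the QSDE is called \emph{physically realizable}.

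The linear theory has two parts. The first is a test for physical realizability \cite[Theorem 3.4]{JNP}. The second shows that a controller which fails the test can be repaired by adding vacuum noise \cite[Theorem 5.5]{JNP}. Vuglar and Petersen \cite{VP} found how many noise channels the repair needs.

For nonlinear QSDEs, tests for special classes were given in \cite{MP,DE}. Emzir, Woolley and Petersen \cite{EWP} treated the general equation
\begin{equation}\label{eq:qsde}
d\x=\f(\x)\,dt+\g(\x)\,d\mathbf A^*+\g(\x)^*\,d\mathbf A ,
\end{equation}
where $\x$ lists the positions and momenta of $m$ modes. Their main theorem states that \eqref{eq:qsde} is physically realizable if and only if
\begin{enumerate}
\item[(i)] the entries of $\f$ are self-adjoint;
\item[(ii)] $\g$ is commutator-conservative, that is, $\g=[\x,\bL^\top]$ for some $\bL$;
\item[(iii)] $\f-\f_L$ is commutator-conservative, where $\f_L$ is the drift caused by $\bL$.
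\end{enumerate}
Condition (iii) is severe: once $\g$ is given, the $2m$ entries of $\f$ are determined by a single operator. That paper does not consider repair by additional noise.

The closest results on repair concern Lindblad quantization, which is the case $\g=0$. Chia, Mok, Kwek and Noh \cite{Chia} showed that every polynomial drift of \emph{one} mode comes from a Lindblad generator. Li \cite{Li} gave a nonrecursive one-mode construction that matches the drift to leading semiclassical order. In both constructions the number of coupling operators grows with the degree.

In this article we remove condition (iii), exactly and for any number of modes, with a number of channels that does not depend on the degree. Put
\[
r_m=(2m-1)\,2^{2m-1},\qquad\text{so that } r_1=2,\quad r_2=24,\quad r_3=160 .
\]
We prove the following.
\begin{itemize}
\item Every polynomial QSDE that satisfies (i) and (ii) becomes physically realizable when $r_m$ vacuum channels are added. The new couplings are polynomials of the least possible degree. Conditions (i) and (ii) remain necessary (Theorem~\ref{thm:main}).
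\item For large $d$, almost every drift of degree $d$ needs $r_m$ channels if the new couplings have degree at most $(d+3)/2$ (Theorem~\ref{thm:lower}).
\item Suppose that the leading part of the drift, of degree $d$, points strictly inward, and that $\deg\g\le(d-1)/2$. Then the repaired system satisfies an energy inequality, and its master equation has global solutions with bounded moments for initial vectors in the Schwartz space. For large $d$ and almost every such drift, $r_m$ is the exact minimum over polynomial repairs of \emph{any} degree that satisfy an energy inequality (Theorem~\ref{thm:stable}).
\item If coefficients and couplings may be arbitrary operators on the Schwartz space with adjoints there, then under (i) and (ii) one channel suffices. Its coupling can be bounded and of arbitrarily small norm (Theorem~\ref{thm:one}).
\end{itemize}

We reduce the polynomial problem to the surjectivity of a real quadratic map, and we use two known ideas. One is that a quadratic map is onto if it has a zero at which its derivative is onto. This is familiar in geometric control \cite[Chapter 20]{AS}. The other is the use of powers of the forms $1\pm\xi_1\pm\dots\pm\xi_{2m}$, together with a dimension count. This comes from the work of Fr\"oberg, Ottaviani and Shapiro on Waring's problem \cite{FOS}. We extend their spanning result from polynomials to closed two-forms, in such a way that the generators pair up into an exact zero of the noncommutative map.

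The results have two limitations. As in \cite{EWP}, physical realizability is an identity between coefficients, and we do not claim that the associated evolution equation has a unitary solution. Also, we do not know whether $r_m$ is optimal for polynomial couplings subject to neither a degree bound nor an energy inequality.

Section 2 collects the preliminaries. Section 3 contains the results on polynomial QSDEs, and Section 4 treats non-polynomial coefficients. Examples and conclusions follow in Sections 5 and 6.

\subsection{Notation}
We set $\hbar=1$ and $\nu=2m$. The vector $\x=(q_1,\dots,q_m,p_1,\dots,p_m)^\top$ satisfies
\[
[x_a,x_b]=i\Sigma_{ab},\qquad \Sigma=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix}.
\]
For an array of operators, $*$ is the entrywise adjoint and $\dagger$ is the adjoint transpose. The matrix $[\x,\bL^\top]$ has entries $[x_a,L_j]$. The degree of an array is the largest degree of its entries. The standard unit vectors are $e_1,e_2,\dots$, and ``almost every'' refers to Lebesgue measure.

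\section{Preliminaries}
This section fixes the setting and states three lemmas. They are proved in the Appendix.

\subsection{Open Quantum Systems and Physical Realizability}
The operators $x_a$ act in the usual way on the Schwartz space $\sS\subset L^2(\mathbb R^m)$. Let $\cW$ be the algebra of linear maps $X:\sS\to\sS$ for which there is a map $X^*:\sS\to\sS$ with $\langle u,Xv\rangle=\langle X^*u,v\rangle$. Such maps are continuous by the closed graph theorem. We call $X$ self-adjoint if $X=X^*$ in $\cW$. Operator inequalities are meant as inequalities between quadratic forms on $\sS$.

Let $\cP\subset\cW$ be the algebra of polynomials in $\x$. We write $\cP_k$ for its elements of degree at most $k$, and $\cO_k$ for the self-adjoint elements of $\cP_k$. We use these two algebras in place of the power series of \cite{EWP}, so that all products are defined. The algebra $\cW$ contains the non-polynomial coefficients in the examples of \cite{EWP}, such as $\cos q$.

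A Hamiltonian $H=H^*$ and couplings $\bL=(L_1,\dots,L_n)^\top$ define the generator
\begin{equation}\label{eq:gen}
\cL(X)=-i[X,H]+\frac12\sum_j\big(L_j^*[X,L_j]+[L_j^*,X]L_j\big).
\end{equation}
We write $\cL(\x)=-i[\x,H]+\f_L$. The Heisenberg equation of this system is \eqref{eq:qsde} with $\f=\cL(\x)$ and $\g=[\x,\bL^\top]$, where $\mathbf A$ consists of $n\ge0$ annihilation processes \cite{HP}.

\begin{defn}[\cite{EWP}]
Let the entries of $\f$ and $\g$ lie in $\mathcal A$, where $\mathcal A$ is $\cP$ or $\cW$. The matrix $\g$ is \emph{commutator-conservative} if $\g=[\x,\bL^\top]$ for some $\bL\in\mathcal A^n$. The QSDE \eqref{eq:qsde} is \emph{physically realizable} in $\mathcal A$ if such an $\bL$ and a self-adjoint $H\in\mathcal A$ can be chosen with $\f=-i[\x,H]+\f_L$.
\end{defn}

In \cite{EWP} a constant unitary scattering matrix $S$ is also allowed, with $\g=[\x,\bL^\top]S^*$. Replacing $\bL$ by $S^\dagger\bL$ leaves \eqref{eq:gen} unchanged, so nothing is lost by taking $S=I$.

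\subsection{Derivatives and Weyl Symbols}\label{sec:weyl}
The derivatives $\nabla X=(\partial_1X,\dots,\partial_\nu X)^\top$ are defined by $[\x,X]=i\Sigma\nabla X$. They commute with each other and with $*$, and they obey the product rule.

We recall some standard facts; see \cite{Fol}. Symmetric ordering identifies $\cP_k$ with the complex polynomials of degree at most $k$ in commuting variables $\xi=(\xi_1,\dots,\xi_\nu)$, called symbols. The symbol of $(v^\top\x)^k$ is $(v^\top\xi)^k$. The adjoint becomes complex conjugation and $\partial_a$ becomes $\partial/\partial\xi_a$. Thus $\cO_k$ is identified, as a vector space, with the space $R_k$ of real polynomials of degree at most $k$. The operator product is the case $h=1$ of the Moyal product
\begin{equation}\label{eq:moyal}
(X\star_hY)(\xi)=\exp\Big(\frac{ih}{2}\nabla_\xi^\top\Sigma\nabla_\eta\Big)X(\xi)Y(\eta)\Big|_{\eta=\xi}.
\end{equation}
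This expression is a polynomial in $h$, and $\star_0$ is the ordinary product.

Let $X^{[s]}$ be the homogeneous part of degree $s$ of the symbol of $X$. If $X\in\cP_s$ and $Y\in\cP_t$, then $[X,Y]\in\cP_{s+t-2}$ and
\begin{equation}\label{eq:top}
(XY)^{[s+t]}=X^{[s]}Y^{[t]},\qquad [X,Y]^{[s+t-2]}=i(\nabla X^{[s]})^\top\Sigma\nabla Y^{[t]} .
\end{equation}
Let $X\in\cO_s$ with $s\ge1$, and let $|\xi\rangle$ be the coherent state with mean $\xi$. Antinormal ordering gives $X=(2\pi)^{-m}\int\tilde X(\xi)|\xi\rangle\langle\xi|\,d\xi$ as a form on $\sS$. Both $\tilde X(\xi)$ and $\langle\xi|X|\xi\rangle$ belong to $R_s$, and both have $X^{[s]}$ as their part of degree $s$. Hence:
\begin{enumerate}
\item[(P1)] if $X^{[s]}(\xi)>0$ for all $\xi\ne0$, then $X$ is bounded below;
\item[(P2)] if $X^{[s]}(\xi)>0$ for some $\xi$, then $X\le0$ is false.
\end{enumerate}

For $\alpha\in\cP^\nu$ put $(\curl\alpha)_{ab}=\partial_a\alpha_b-\partial_b\alpha_a$. Gradients have zero curl. Conversely, if $\alpha\in\cO_k^\nu$ has zero curl, then $\alpha=\nabla H$, where $H\in\cO_{k+1}$ has the symbol $\int_0^1\xi^\top\alpha(t\xi)\,dt$. This is the Poincar\'e lemma; compare the curl criterion of \cite{EWP}. Define $\cZ_k=\curl(\cO_{k+1}^\nu)$. The Poincar\'e lemma gives
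\begin{equation}\label{eq:dim}
\dim\cZ_{d-1}=\nu\binom{\nu+d}{\nu}-\binom{\nu+d+1}{\nu}+1 .
\end{equation}
The curl acts on each homogeneous part separately. Therefore, deleting all terms of degree greater than $k$ maps every $\cZ_l$ into $\cZ_k$. In particular, an element of $\cZ_l$ of degree at most $k$ lies in $\cZ_k$.

\subsection{Powers of Affine Forms}
All products in this subsection are commutative. For $\sigma\in\{-1,1\}^\nu$ put $\ell_\sigma=1+\sigma^\top\xi$. The first lemma is essentially due to Fr\"oberg, Ottaviani and Shapiro \cite{FOS}.

\begin{lem}\label{lem:cube}
If $l\ge0$ and $k\ge\max\{l,2l-1\}$, then $R_k=\sum_\sigma\ell_\sigma^{\,l}R_{k-l}$.
\end{lem}

The next lemma is its counterpart for closed two-forms. It will be essential that the generators come in pairs that depend on the same linear form.

\begin{lem}\label{lem:span}
For every $D\ge1$ there are $v_1,\dots,v_{r_m}\in\mathbb R^\nu$ with the following property. With $P_j^\pm=(1\pm v_j^\top\xi)^D$, every element of $\cZ_{2D-2}$ can be written as
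\[
\curl\sum_{j=1}^{r_m}\big(u_j^+\nabla P_j^++u_j^-\nabla P_j^-\big),\qquad u_j^\pm\in R_D .
\]
\end{lem}

\subsection{Compressions of the Canonical Operators}
A bounded operator with a large essential numerical range can be compressed to any strict contraction. This follows from Bourin's pinching theorem \cite{Bou}; related results for tuples are in \cite{MT}. In Section 4 we need an analogue for the unbounded tuple $\x$ that respects the Schwartz space. Its proof is an explicit dilation of Naimark type.

\begin{lem}\label{lem:comp}
For any self-adjoint $T_1,\dots,T_\nu\in\cW$ there is $V\in\cW$ with $V^*V=1$ and $V^*x_aV=T_a$ for all $a$.
\end{lem}

\section{Main Results}
We first make the notion of repair precise.

\begin{defn}
A \emph{completion} of \eqref{eq:qsde} with $r$ channels is a physically realizable QSDE
\begin{equation}\label{eq:compl}
d\x=\f\,dt+\g\,d\mathbf A^*+\g^*d\mathbf A+\tilde\g\,d\mathbf B^*+\tilde\g^*d\mathbf B ,
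\end{equation}
where $\mathbf B$ consists of $r$ further independent vacuum fields. In a completion, $\tilde\g=[\x,\bK^\top]$ for some $\bK=(K_1,\dots,K_r)^\top$. We call the $K_j$ the \emph{additional couplings}. The completion is \emph{polynomial} if it is physically realizable in $\cP$.
\end{defn}

A completion changes neither $\f$ nor $\g$. The case $r=0$ is physical realizability itself. Throughout this section, $\f$ and $\g$ have entries in $\cP$.

For $\bK\in\cP^r$ define
\begin{equation}\label{eq:theta}
\theta(\bK)=\frac i2\sum_j\big(K_j^*\,\nabla K_j-(\nabla K_j^*)\,K_j\big),\qquad \Phi(\bK)=\curl\theta(\bK).
\end{equation}
The second derivatives cancel in the curl, so that
\begin{equation}\label{eq:Phi}
\Phi(\bK)_{ab}=i\sum_j\big((\partial_aK_j)^*\partial_bK_j-(\partial_bK_j)^*\partial_aK_j\big).
\end{equation}
If $\bK\in\cP_D^r$, then $\theta(\bK)\in\cO_{2D-1}^\nu$. Thus $\Phi:\cP_D^r\to\cZ_{2D-2}$ is a homogeneous quadratic map between real vector spaces.

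When (i) and (ii) hold, we define the \emph{defect} of \eqref{eq:qsde} by
\begin{equation}\label{eq:defect}
\Omega=\curl(\Sigma^\top\f)-\Phi(\bL).
\end{equation}
It depends only on $\f$ and $\g$, because $\g$ determines each $\nabla L_j$.

\begin{prop}\label{prop:crit}
Assume (i) and (ii). A vector $\bK\in\cP^r$ gives a polynomial completion if and only if $\Phi(\bK)=\Omega$.
\end{prop}
\begin{proof}
Substitute $[\x,X]=i\Sigma\nabla X$ in \eqref{eq:gen}. The system with Hamiltonian $H$ and couplings $\bL,\bK$ is then seen to have the drift
\begin{equation}\label{eq:drift}
\cL(\x)=\Sigma\big(\nabla H+\theta(\bL)+\theta(\bK)\big).
\end{equation}
So we need the self-adjoint vector $\Sigma^\top\f-\theta(\bL)-\theta(\bK)$ to be the gradient of a self-adjoint $H$. By the Poincar\'e lemma, this holds exactly when its curl $\Omega-\Phi(\bK)$ vanishes.
\end{proof}

For $r=0$ the proposition says that (iii) is equivalent to $\Omega=0$, which recovers the main theorem of \cite{EWP} for polynomials. The cohomological view of such conditions goes back to Hudson \cite{Hud}.

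If the variables commuted, one could solve $\Phi(\bK)=\Omega$ with $K_a=u_a+ix_a$ and real $u_a$, since the equation would be linear in the $u_a$. For operators, a self-adjoint $u$ contributes the further term $i[\partial_au,\partial_bu]$. This term can have higher degree than $\Omega$, so correcting for it can raise the degree again. The next proposition avoids this by solving for all coefficients at once.

\begin{prop}\label{prop:onto}
For every $D\ge1$, the map $\Phi:\cP_D^{r_m}\to\cZ_{2D-2}$ is onto.
\end{prop}
\begin{proof}
Take $v_j$ and $P_j^\pm$ from Lemma~\ref{lem:span}. For $\varepsilon>0$ put
\[
K_j^\varepsilon=(1+\varepsilon v_j^\top\x)^D+i(1-\varepsilon v_j^\top\x)^D,\qquad 1\le j\le r_m .
\]

\emph{Step 1: $\Phi(\bK^\varepsilon)=0$.} Each $K_j^\varepsilon$ is a polynomial in the single operator $v_j^\top\x$. Hence $\partial_aK_j^\varepsilon=v_{j,a}N_j$, with $v_{j,a}$ real and $N_j$ independent of $a$. Every summand of \eqref{eq:Phi} therefore vanishes.

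\emph{Step 2: for small $\varepsilon$, the derivative of $\Phi$ at $\bK^\varepsilon$ is onto.} Define $\Phi_h$ on symbols by \eqref{eq:Phi} with the product $\star_h$, so that $\Phi_1=\Phi$. The scaling $(S_\varepsilon X)(\xi)=X(\varepsilon\xi)$ is a linear automorphism of $\cP_D^{r_m}$ and of $\cZ_{2D-2}$. By \eqref{eq:moyal},
\begin{equation}\label{eq:scale}
\Phi\circ S_\varepsilon=\varepsilon^2S_\varepsilon\circ\Phi_{\varepsilon^2}.
\end{equation}
In particular, $\Phi_h$ takes values in $\cZ_{2D-2}$ for $h>0$. For $h=0$ and real symbols $y_j,z_j$,
\[
\Phi_0(y+iz)=-2\sum_j\curl(y_j\nabla z_j)=2\sum_j\curl(z_j\nabla y_j).
\]
Let $\mathbf P=(P_j^++iP_j^-)_j$. The derivative of $\Phi_0$ at $\mathbf P$ in the direction $(u_j^--iu_j^+)_j$ is
\[
-2\curl\sum_j\big(u_j^+\nabla P_j^++u_j^-\nabla P_j^-\big).
\]
By Lemma~\ref{lem:span}, this derivative is onto $\cZ_{2D-2}$. The derivative of $\Phi_h$ at $\mathbf P$ is a linear map between fixed finite-dimensional spaces, and it is continuous in $h$. So it is onto for all small $h>0$. Since $\bK^\varepsilon=S_\varepsilon\mathbf P$, the claim follows from \eqref{eq:scale}.

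\emph{Step 3: solution of $\Phi(\bK)=Z$.} Fix such an $\varepsilon$, and let $J$ be a real-linear right inverse of the derivative of $\Phi$ at $\bK^\varepsilon$. Since $\Phi$ is quadratic, Step 1 gives
\begin{equation}\label{eq:ansatz}
\Phi(\tau\bK^\varepsilon+\tau^{-1}JY)=Y+\tau^{-2}\Phi(JY),\qquad Y\in\cZ_{2D-2},\quad\tau>0 .
\end{equation}
Let $Z\in\cZ_{2D-2}$, and fix a norm on this space. For large $\tau$, the map
\begin{equation}\label{eq:iter}
Y\mapsto Z-\tau^{-2}\Phi(JY)
\end{equation}
is a contraction of the closed unit ball about $Z$ into itself. At its fixed point, the right side of \eqref{eq:ansatz} equals $Z$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
For an $m$-mode QSDE \eqref{eq:qsde} with polynomial coefficients of any degree, the following are equivalent:
\begin{enumerate}
\item it has a polynomial completion;
\item the entries of $\f$ are self-adjoint and $\g$ is commutator-conservative;
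\item it has a polynomial completion with $r_m=(2m-1)2^{2m-1}$ channels.
\end{enumerate}
Suppose that these hold and that the defect $\Omega$ is nonzero, of degree $k$. Put $D=\lceil k/2\rceil+1$. Then the additional couplings in (3) can be chosen of degree at most $D$, and every polynomial completion has an additional coupling of degree at least $D$.
\end{thm}
\begin{proof}
In a completion, $\f=\cL(\x)$ is self-adjoint and every column of $\g$ has the form $[\x,L_j]$. So (1) implies (2). Clearly (3) implies (1).

Assume (2). If $\Omega=0$, take $\bK=0$. Otherwise $k\le2D-2$, so $\Omega\in\cZ_{2D-2}$ by the last remark of Section~\ref{sec:weyl}. Propositions~\ref{prop:onto} and~\ref{prop:crit} give a completion with $\bK\in\cP_D^{r_m}$.

Finally, if a completion has additional couplings of degree at most $D'$, then $\Phi(\bK)=\Omega$ and \eqref{eq:Phi} force $k\le2D'-2$. Hence $D'\ge D$.
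\end{proof}

The proof is constructive. The data $\bK^\varepsilon$ and $J$ depend only on $m$ and $D$, and the iteration \eqref{eq:iter} converges geometrically. The Hamiltonian is then found from \eqref{eq:drift} by one integration.

If $\deg\f\le d$ and $\deg\g\le(d-1)/2$, the additional couplings of Theorem~\ref{thm:main} have degree at most $(d+2)/2$. We next show that $r_m$ cannot be lowered in this range of degrees.

\begin{thm}\label{thm:lower}
Fix a commutator-conservative polynomial $\g$. Let $d,D\ge1$ and $r\ge0$ satisfy
\begin{equation}\label{eq:count}
2r\left[\binom{\nu+D}{\nu}-1\right]<\nu\binom{\nu+d}{\nu}-\binom{\nu+d+1}{\nu}+1 .
\end{equation}
Then, for almost every $\f\in\cO_d^\nu$, there is no polynomial completion with $\bK\in\cP_D^r$.

In particular, there is a number $d_m$, depending only on $m$, with the following property. For $d\ge d_m$ and almost every $\f\in\cO_d^\nu$, every polynomial completion whose additional couplings have degree at most $(d+3)/2$ has at least $r_m$ channels. One can take $d_1=12$.
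\end{thm}
\begin{proof}
Let $\pi$ delete all terms of degree greater than $d-1$. If $\bK\in\cP_D^r$ gives a completion, then Proposition~\ref{prop:crit} shows that
\[
\curl(\Sigma^\top\f)=\pi\Phi(\bL)+\pi\Phi(\bK).
\]
The right side does not depend on the constant terms of $\bK$. It is therefore a polynomial map into $\cZ_{d-1}$ from a real space whose dimension is the left side of \eqref{eq:count}. By \eqref{eq:dim} and \eqref{eq:count}, its image is a null set. The map $\f\mapsto\curl(\Sigma^\top\f)$ is a linear surjection from $\cO_d^\nu$ onto $\cZ_{d-1}$, so the preimage of this set is also null.

Now take $D=\lfloor(d+3)/2\rfloor$ and $r=r_m-1$. Smaller values of $r$ are included, since couplings may be zero. Divide both sides of \eqref{eq:count} by $d^\nu/\nu!$ and let $d\to\infty$. The left side tends to $2^{1-\nu}(r_m-1)=\nu-1-2^{1-\nu}$, and the right side tends to $\nu-1$. So \eqref{eq:count} holds for all large $d$.

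For $m=1$ the inequality reads $D^2+3D<d(d+1)/2$. For $d=12$ this is $70<78$. For $d\ge13$ it follows from $d^2-10d-27>0$.
\end{proof}

\begin{rem}
For many modes and low degree, fewer than $r_m$ channels are needed. By \eqref{eq:Phi}, $\Phi(U\bK)=\Phi(\bK)$ for every constant unitary matrix $U$. A QR factorization of the matrix of nonconstant coefficients of $\bK\in\cP_D^r$ therefore leaves at most $\binom{2m+D}{D}-1$ nonzero couplings. For fixed $D$ this is $O(m^D)$. Inequality \eqref{eq:count} with $d=2D-1$ shows that this order in $m$ is necessary for couplings in $\cP_D$.
\end{rem}

The degree bound in Theorem~\ref{thm:lower} is forced by a natural requirement on the energy $E=\x^\top\x\ge1$. Call $\f\in\cO_{2D-1}^\nu$ \emph{confining} if
\[
\xi^\top\f^{[2D-1]}(\xi)<0\qquad\text{for all }\xi\ne0 .
\]
The confining drifts form a nonempty open subset of $\cO_{2D-1}^\nu$. Below, $\cL$ is the generator of the completed system.

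\begin{thm}\label{thm:stable}
Let $D\ge1$, and let $\g$ be commutator-conservative with entries in $\cP_{D-1}$.
\begin{enumerate}
\item[(a)] For every confining $\f\in\cO_{2D-1}^\nu$ there are a polynomial completion with $r_m$ channels and positive constants $c,b_1,b_2,\dots$ such that
\begin{equation}\label{eq:lyap}
\cL(E^k)\le b_k-cE^k,\qquad k\ge1 .
\end{equation}
For every unit vector $\psi_0\in\sS$ there are density operators $\rho_t$, $t\ge0$, with $\rho_0=|\psi_0\rangle\langle\psi_0|$, such that $\sup_t\tr(\rho_tE^k)<\infty$ for all $k$ and
\begin{equation}\label{eq:master}
\frac{d}{dt}\tr(\rho_tX)=\tr\big(\rho_t\cL(X)\big),\qquad X\in\cW .
\end{equation}
In particular, $\frac{d}{dt}\tr(\rho_t\x)=\tr(\rho_t\f)$ for all $t\ge0$.
\item[(b)] Let $2D-1\ge d_m$. For almost every $\f\in\cO_{2D-1}^\nu$, every polynomial completion, of any degree, that satisfies $\cL(E)\le bE$ for some constant $b$ has at least $r_m$ channels.
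\end{enumerate}
\end{thm}
\begin{proof}
(a) Here $\bL\in\cP_D^n$ and $\Omega\in\cZ_{2D-2}$. Take a completion with $\bK\in\cP_D^{r_m}$. By \eqref{eq:drift}, $H\in\cO_{2D}$. For $X\in\cP_s$, equations \eqref{eq:gen}, \eqref{eq:top} and \eqref{eq:drift} show that $\cL(X)\in\cP_{s+2D-2}$ and
\[
\cL(X)^{[s+2D-2]}=(\nabla X^{[s]})^\top\f^{[2D-1]} .
\]
Choose $c>0$ with $\xi^\top\f^{[2D-1]}(\xi)\le-c|\xi|^{2D}$. The leading part of $-\cL(E^k)-cE^k$ is then at least $(2k-1)c|\xi|^{2k+2D-2}$. Property (P1) gives \eqref{eq:lyap}.

Let $M_j$ run over the entries of $\bL$ and $\bK$, and put $G=-iH-\frac12\sum_jM_j^*M_j$. Then $\cL(X)=G^*X+XG+\sum_jM_j^*XM_j$. With independent Wiener processes $W_j$, consider
\begin{equation}\label{eq:sse}
d\psi_t=G\psi_t\,dt+\sum_jM_j\psi_t\,dW_j .
\end{equation}
We use the following case of \cite[Theorem 2.3]{FM}. Let $C$ be a positive self-adjoint operator on the Hilbert space, and let $G$ and the $M_j$ be bounded with respect to the graph norm $\|\cdot\|_C$. Suppose that, for some constant $\beta\ge0$,
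\begin{align*}
2\re\langle u,Gu\rangle+\textstyle\sum_j\|M_ju\|^2&\le0 &&\text{on a core of }C,\\
2\re\langle C^2u,Gu\rangle+\textstyle\sum_j\|CM_ju\|^2&\le\beta\|u\|_C^2 &&\text{on a core of }C^2 .
\end{align*}
Then, for $\psi_0$ in the domain of $C$, equation \eqref{eq:sse} has a unique continuous adapted strong solution for which $\mathbb E\|\psi_t\|^2\le\|\psi_0\|^2$ and $\mathbb E\|C\psi_t\|^2$ is finite and locally bounded in $t$.

Take for $C$ the closure of $E^k$ with $k\ge D$. Polynomials of degree at most $2k$ are $C$-bounded, and $\sS$ is a core of $C$ and of $C^2$. On $\sS$ the two left sides equal $0$ and $\langle u,\cL(E^{2k})u\rangle\le b_{2k}\|u\|^2$. So the theorem applies. By uniqueness, the solution does not depend on $k$.

It follows that \eqref{eq:sse} holds, with square-integrable coefficients, in the graph norm of every $E^k$. For $X\in\cW$, the form $\langle u,Xu\rangle$ is bounded in one of these norms. It\^o's formula therefore gives
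\[
\mathbb E\langle\psi_t,X\psi_t\rangle=\langle\psi_0,X\psi_0\rangle+\int_0^t\mathbb E\langle\psi_s,\cL(X)\psi_s\rangle\,ds .
\]
The integrand is continuous, by the same identity for $\cL(X)$. Thus $\rho_t=\mathbb E|\psi_t\rangle\langle\psi_t|$ satisfies \eqref{eq:master}. Taking $X=1$ gives $\tr\rho_t=1$. Taking $X=E^k$ and using \eqref{eq:lyap} gives the uniform moment bounds.

(b) For any polynomial completion, with couplings $M_j$, expanding \eqref{eq:gen} gives
\[
\cL(E)=\sum_a(x_af_a+f_ax_a)+\sum_{a,j}[x_a,M_j]^*[x_a,M_j].
\]
The first sum has degree at most $2D$. Suppose that the largest degree $D'$ of the $M_j$ is at least $D+2$. Then the leading part of $\cL(E)-bE$ is $\sum_j|\nabla M_j^{[D']}|^2$, which is positive somewhere. By (P2), this contradicts $\cL(E)\le bE$. Hence $D'\le D+1=(d+3)/2$ with $d=2D-1$, and Theorem~\ref{thm:lower} applies.
\end{proof}

The completion in (a) satisfies $\cL(E)\le b_1E$. So for almost every confining drift of large degree, with $\g$ as above, the least number of channels in a polynomial completion with such an energy inequality is exactly $r_m$.

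\section{Generalization to Non-Polynomial Coefficients}
We now let the coefficients and the couplings range over $\cW$. The number of channels then drops to one, for any number of modes.

\begin{thm}\label{thm:one}
For a QSDE \eqref{eq:qsde} with coefficients in $\cW$, the following are equivalent:
\begin{enumerate}
\item it has a completion in $\cW$;
\item the entries of $\f$ are self-adjoint and $\g$ is commutator-conservative in $\cW$;
\item for every $\gamma>0$ it has a completion in $\cW$ with one channel, with $H=0$, and with an additional coupling $K$ that satisfies $K^*K=\gamma$.
\end{enumerate}
\end{thm}
\begin{proof}
As before, (3) implies (1) and (1) implies (2). Assume (2), with $\g=[\x,\bL^\top]$. The entries of $\mathbf T=\x+\gamma^{-1}(\f-\f_L)$ are self-adjoint elements of $\cW$. Take $V$ from Lemma~\ref{lem:comp} and put $K=\sqrt\gamma\,V$. The contribution of $K$ to the drift is
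\[
K^*\x K-\tfrac12(K^*K\x+\x K^*K)=\gamma(\mathbf T-\x)=\f-\f_L .
\]
So the couplings $\bL,K$ with $H=0$ have the drift $\f$.
\end{proof}

A bounded polynomial in $\x$ is constant, by (P2) applied to $K^*K-\|K\|^2$. So the coupling in (3) is not a polynomial unless $\f=\f_L$, and there is no conflict with Theorems~\ref{thm:lower} and~\ref{thm:stable}.

\section{Examples}
\subsection{Linear QSDEs}
If $\f$ is real linear and $\g$ is constant, then $\Omega$ is a constant antisymmetric matrix. Theorem~\ref{thm:main} gives a completion with linear couplings, as in \cite{JNP}. Each linear coupling contributes a matrix of rank at most two to \eqref{eq:Phi}. So at least $\frac12\operatorname{rank}\Omega$ linear channels are needed; compare \cite{VP}.

This rank bound fails for nonlinear couplings. Take $\g=0$ and $\f=-\frac\gamma2\x$ with $\gamma>0$. Then $\Omega=-\gamma\Sigma$ has rank $2m$. However, the single coupling $K=\frac12\sqrt\gamma\,E$ gives
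\[
\Phi(K)_{ab}=i\gamma[x_a,x_b]=-\gamma\Sigma_{ab}.
\]
This is why Theorem~\ref{thm:lower} counts dimensions rather than ranks.

\subsection{Completion of Two Nonlinear QSDEs}
Particular equations may need fewer than $r_m$ channels. For one mode, $\curl(\Sigma^\top\f)_{12}=\partial_qf_1+\partial_pf_2$. For real $s,t$, formula \eqref{eq:Phi} gives
\begin{equation}\label{eq:ex}
K=sq^2+\frac{it}{2}(qp+pq),\qquad \Phi(K)_{12}=t^2-4st\,q^2 .
\end{equation}

The synthesis example of \cite{EWP} has $f_1=q^3$ and one linear channel with $\f_L=-\frac\gamma2\x$. There, condition (iii) forces $\partial_pf_2=-3q^2-\gamma$. By Theorem~\ref{thm:main}, any self-adjoint polynomial $f_2$ is admissible with two more channels. For instance, let $f_2=0$ and $\gamma>0$. Then $\Omega_{12}=3q^2+\gamma$, and the single coupling \eqref{eq:ex} with $t=\sqrt\gamma$ and $s=-3/(4\sqrt\gamma)$ already gives a completion.

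Next take $\g=0$ and the van der Pol drift $f_1=p$, $f_2=-q+\mu(p-qpq)$ with $\mu>0$. Lindblad models of this oscillator are discussed in \cite{Chia}. Here $\Omega_{12}=\mu(1-q^2)$. Equations \eqref{eq:ex} and \eqref{eq:drift} give the exact realization
\[
K=\sqrt\mu\Big(\frac{q^2}{4}+\frac i2(qp+pq)\Big),\qquad
H=\frac{q^2+p^2}{2}-\frac\mu4(qp+pq)+\frac\mu8(q^3p+pq^3).
\]

\section{Conclusions}
A polynomial QSDE with self-adjoint drift and commutator-conservative noise coefficient can always be made physically realizable with $(2m-1)2^{2m-1}$ additional polynomial channels. For generic drifts of large degree, this number is optimal among completions of least degree, and also among polynomial completions of confining drifts that satisfy an energy inequality. With non-polynomial couplings, one channel suffices. It remains open whether polynomial couplings of much higher degree can lower the worst-case number, even for one mode.

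\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:cube}}
Say that a polynomial vanishes to order $s$ at a point if all its derivatives of order less than $s$ vanish there. We claim that a polynomial $F(\eta_1,\dots,\eta_N)$ of degree less than $2s$ that vanishes to order $s$ on $\{-1,1\}^N$ is zero.

We use induction on $N+s$. The cases $N=0$ and $s=0$ are trivial. Otherwise, the restrictions of $F$ to $\eta_N=\pm1$ vanish by induction, so $F=(\eta_N^2-1)F_1$. The polynomial $F_1$ has degree less than $2(s-1)$ and vanishes to order $s-1$ on $\{-1,1\}^N$. So $F_1=0$, which proves the claim.

Now let $\Lambda$ be a linear functional on $R_k$ that annihilates $\sum_\sigma\ell_\sigma^{\,l}R_{k-l}$. Put $F(\eta)=\Lambda\big((1+\eta^\top\xi)^k\big)$. For a multi-index $\beta$ with $|\beta|\le k-l$, the derivative $\partial^\beta F(\sigma)$ is a multiple of $\Lambda(\xi^\beta\ell_\sigma^{k-|\beta|})=0$. Thus $F$ vanishes to order $s=k-l+1$ at every $\sigma$. Also $\deg F\le k<2s$, because $k\ge2l-1$. By the claim, $F=0$. The coefficients of $F$ are nonzero multiples of the numbers $\Lambda(\xi^\beta)$ with $|\beta|\le k$. Hence $\Lambda=0$. \qed

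\subsection{Proof of Lemma~\ref{lem:span}}
Call a finite family $(Q_i)$ in $R_D$ \emph{generating} if the linear map $(u_i)\mapsto\curl\sum_iu_i\nabla Q_i$, with $u_i\in R_D$, is onto $\cZ_{2D-2}$. This property depends only on the span of the family. It is preserved under small perturbations of the family.

\emph{Step 1.} We show that the following family is generating:
\begin{equation}\label{eq:family}
\ell_\sigma^D,\qquad \xi_a\ell_\sigma^{D-1},\qquad \sigma\in\{-1,1\}^\nu,\quad 1\le a\le\nu-2 .
\end{equation}
Let $\mathcal M\subset R_{2D-1}^\nu$ be the space of all sums $\sum_iu_i\nabla Q_i$ for this family. For $w\in R_{D-1}$ and $a\le\nu-2$,
\[
w\,\ell_\sigma^D\,e_a=(w\ell_\sigma)\,\nabla(\xi_a\ell_\sigma^{D-1})-\frac{D-1}{D}(w\xi_a)\,\nabla(\ell_\sigma^D)\in\mathcal M .
\]
Lemma~\ref{lem:cube} with $l=D$ and $k=2D-1$ gives
\begin{equation}\label{eq:first}
R_{2D-1}\,e_a\subset\mathcal M,\qquad a\le\nu-2 .
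\end{equation}

It remains to treat the last two components, $b=\nu-1$ and $c=\nu$. Let $\alpha\in R_{2D-1}^\nu$. For $u\in R_D$,
\[
\big(\curl(u\nabla\ell_\sigma^D)\big)_{bc}=D\,\ell_\sigma^{D-1}(\sigma_c\partial_b-\sigma_b\partial_c)u .
\]
The nonzero directional derivative $\sigma_c\partial_b-\sigma_b\partial_c$ maps $R_D$ onto $R_{D-1}$. So Lemma~\ref{lem:cube}, with $l=D-1$ and $k=2D-2$, provides $\alpha'\in\mathcal M$ such that $\omega=\alpha-\alpha'$ satisfies $\partial_b\omega_c=\partial_c\omega_b$.

Apply the Poincar\'e lemma in the variables $\xi_b,\xi_c$, with the other variables as parameters. It gives $\varphi\in R_{2D}$ with $\partial_b\varphi=\omega_b$ and $\partial_c\varphi=\omega_c$. The last two components of $\omega-\nabla\varphi$ vanish, so this vector lies in $\mathcal M$ by \eqref{eq:first}. Hence $\alpha-\nabla\varphi\in\mathcal M$ and $\curl\alpha\in\curl\mathcal M$.

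\emph{Step 2.} We move the family so that its members pair up. As $\delta\to0$,
\[
\frac{(\ell_\sigma+\delta\sigma_a\xi_a)^D-\ell_\sigma^D}{D\delta\sigma_a}\longrightarrow\xi_a\ell_\sigma^{D-1}.
\]
For small $\delta>0$, the family \eqref{eq:family} therefore stays generating when each $\xi_a\ell_\sigma^{D-1}$ is replaced by this quotient. The new family has the same span as the powers $(1+v^\top\xi)^D$ with $v$ in
\[
\mathcal V=\{-1,1\}^\nu\cup\big\{\sigma+\delta\sigma_ae_a:\ \sigma\in\{-1,1\}^\nu,\ 1\le a\le\nu-2\big\}.
\]
The set $\mathcal V$ has $(\nu-1)2^\nu=2r_m$ elements. It does not contain $0$, and it is invariant under $v\mapsto-v$. Choose one $v_j$ from each pair $\{v,-v\}$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
Let $h_1,h_2,\dots$ be the Hermite basis of $L^2(\mathbb R^m)$, ordered by nondecreasing degree. A vector $u$ lies in $\sS$ exactly when $u_j=\langle h_j,u\rangle$ decreases rapidly, that is, faster than every power of $j$. Each Schwartz seminorm of $h_j$ is polynomially bounded in $j$.

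Put $t_{jl}=(\langle h_j,T_ah_l\rangle)_a\in\mathbb C^\nu$, so that $t_{lj}=\overline{t_{jl}}$. The $T_a$ are continuous on $\sS$. So for every $k$ there are $C_k,N_k$ with
\begin{equation}\label{eq:decay}
|t_{jl}|\le C_k\,j^{N_k}l^{-k}.
\end{equation}
In particular, $s_j=1+\sum_l|t_{jl}|$ is polynomially bounded. For $j\ne l$ put $w_{jl}=|t_{jl}|/(8s_js_l)$. Then $c_j=1-4\sum_{l\ne j}w_{jl}$ lies in $[\frac12,1]$.

\emph{Step 1: a joint resolution of $1$ and the $T_a$.} We define vectors $\phi\in\sS$ and values $\lambda\in\mathbb R^\nu$. For each $j$ put
\[
\phi_j=\sqrt{c_j}\,h_j,\qquad\lambda_j=t_{jj}/c_j .
\]
For each $j<l$ with $t_{jl}\ne0$ and each $\zeta\in\{\pm1,\pm i\}$ put
\[
\phi_{jl\zeta}=\sqrt{w_{jl}}\,(h_j+\zeta h_l),\qquad\lambda_{jl\zeta}=\frac{\re(\zeta t_{jl})}{2w_{jl}} .
\]
Summing over the four values of $\zeta$ gives
\begin{align*}
\sum_\zeta|\phi_{jl\zeta}\rangle\langle\phi_{jl\zeta}|&=4w_{jl}\big(|h_j\rangle\langle h_j|+|h_l\rangle\langle h_l|\big),\\
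\sum_\zeta\lambda_{jl\zeta}|\phi_{jl\zeta}\rangle\langle\phi_{jl\zeta}|&=t_{jl}|h_j\rangle\langle h_l|+t_{lj}|h_l\rangle\langle h_j| .
\end{align*}
Give $\phi_l$ and $\phi_{jl\zeta}$ the level $l$. Relabel all the pairs as $(\phi_\kappa,\lambda_\kappa)$, $\kappa=1,2,\dots$, in order of nondecreasing level. An index $\kappa$ of level $l$ then satisfies $l\le\kappa\le2l^2$.

In the original labels, $|\lambda_j|\le2s_j$ and $|\lambda_{jl\zeta}|\le4s_js_l$. So $|\lambda_\kappa|$ and all seminorms of $\phi_\kappa$ are polynomially bounded in $\kappa$. For $u\in\sS$,
\[
|\langle\phi_{jl\zeta},u\rangle|^2\le|t_{jl}|\,|u_j|^2+|u_l|^2 .
\]
By \eqref{eq:decay}, this is $O(l^{-k})$ for every $k$, uniformly in $j$. Thus $\langle\phi_\kappa,u\rangle$ decreases rapidly in $\kappa$. The two series
\begin{equation}\label{eq:res}
\sum_\kappa|\phi_\kappa\rangle\langle\phi_\kappa|=1,\qquad\sum_\kappa\lambda_{\kappa,a}|\phi_\kappa\rangle\langle\phi_\kappa|=T_a
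\end{equation}
therefore converge on $\sS$ and define elements of $\cW$. The stated equalities hold because both sides have the same matrix in the Hermite basis.

\emph{Step 2: orthonormal vectors with prescribed means.} Write $\lambda_\kappa=(\mu_\kappa,\pi_\kappa)\in\mathbb R^m\times\mathbb R^m$, and put
\[
\varrho_\kappa=3\kappa+|\mu_\kappa|+2\sum_{\iota<\kappa}|\mu_\iota| .
\]
Then $\varrho_{\kappa+1}-|\mu_{\kappa+1}|=\varrho_\kappa+|\mu_\kappa|+3$. Hence the closed unit balls centred at the points $\mu_\kappa\pm\varrho_\kappa e_1$ are pairwise disjoint. The two balls with index $\kappa$ are at distance at least $3\kappa-1$ from the origin. Let $\chi$ be a real, even, smooth function of norm one supported in the unit ball of $\mathbb R^m$. Put
\[
\eta_\kappa(y)=\frac{e^{i\pi_\kappa^\top y}}{\sqrt2}\big(\chi(y-\mu_\kappa-\varrho_\kappa e_1)+\chi(y-\mu_\kappa+\varrho_\kappa e_1)\big).
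\]
This unit vector has mean position $\mu_\kappa$ and mean momentum $\pi_\kappa$. The operators $x_a$ do not enlarge supports, so
\begin{equation}\label{eq:bumps}
\langle\eta_\kappa,\eta_{\kappa'}\rangle=\delta_{\kappa\kappa'},\qquad\langle\eta_\kappa,x_a\eta_{\kappa'}\rangle=\delta_{\kappa\kappa'}\lambda_{\kappa,a}.
\end{equation}
All seminorms of $\eta_\kappa$ are polynomially bounded in $\kappa$. By the location of the supports, $\langle\eta_\kappa,u\rangle$ decreases rapidly for $u\in\sS$.

\emph{Step 3: the isometry.} For $u\in\sS$, the series
\[
Vu=\sum_\kappa\langle\phi_\kappa,u\rangle\,\eta_\kappa,\qquad V^*u=\sum_\kappa\langle\eta_\kappa,u\rangle\,\phi_\kappa
\]
converge in $\sS$ and define mutually adjoint maps. So $V\in\cW$. Equations \eqref{eq:bumps} and \eqref{eq:res} give $V^*V=1$ and $V^*x_aV=T_a$. \qed

\end{document}
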